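\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\cl}{\operatorname{cl}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{define}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Lifts of Cartesian Products and Subadditive Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we determine, up to scaling and an arbitrarily small relative error, how the extension complexity of a product $P_1^{m_1}\times\cdots\times P_k^{m_k}$ of polytopes of positive dimension can depend on the exponents. As a function of $m$, it vanishes at the origin, is monotone and subadditive, and grows at least linearly. We show that every function with these properties occurs, after scaling, within a factor $1\pm\varepsilon$ for all $m$ at once. The same holds for lifts over products of second-order cones, of positive semidefinite cones of bounded order, and of arbitrary closed convex cones whose chains of faces have bounded length. In particular, there are polytopes for which polynomially many copies cost $1+o(1)$ times as much as one copy. For linear lifts of unbounded polyhedra, the recession cones contribute an additive term, and the remaining term can be prescribed in the same way.
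\end{abstract}

\maketitle

\section{Introduction}

Given several optimization problems with no variables in common, it is natural to ask whether a joint formulation can be smaller than separate ones. The extension complexity $\xc(P)$ of a polyhedron $P$ is the least number of inequalities describing a polyhedron which projects onto $P$. In \cite{Yan}, Yannakakis expressed this number for polytopes as the nonnegative rank of a slack matrix. His theorem was extended to lifts of convex bodies over closed convex cones in \cite{GPT}, and to non-compact convex sets by Wang and Zhi in \cite{WZ}. To show the role of the recession cone, they proved in \cite[Example 3.14]{WZ} that the product of a regular hexagon and a half-line needs more inequalities than the hexagon alone. This is an instance of the equality
\begin{equation}\label{additive}
\xc(P\times Q)=\xc(P)+\xc(Q).
\end{equation}
Their argument uses the block diagonal form of the slack matrix, which is available because one factor is a cone. Whether (\ref{additive}) holds for all polytopes was asked in \cite{GPS,Wel}. It was proved when one factor is a simplex \cite{GPS} or a pyramid \cite{TWZ}. Recently, Liu \cite{Liu} showed that it fails in general and that the difference between the two sides is unbounded. These facts lead us to ask which laws the lifts of products do obey, whether nonlinear cones obey more of them, and what is contributed by the recession cones.

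{\bf Our contribution:} For $m\in\NN^k$, write $P^m=P_1^{m_1}\times\cdots\times P_k^{m_k}$ and $|m|=m_1+\cdots+m_k$. We prove the following results.
\begin{itemize}
\item Let $g:\NN^k\to\RR_+$ be monotone and subadditive, with $g(0)=0$ and $g(m)\geq c|m|$ for some $c>0$. For every $\varepsilon>0$ there are polytopes $P_1,\ldots,P_k$ and a number $N>0$ such that
\[(1-\varepsilon)Ng(m)\leq \xc(P^m)\leq(1+\varepsilon)Ng(m)\quad\text{for all } m\in\NN^k.\]
For polytopes of positive dimension, the conditions on $g$ are also necessary (Theorem \ref{main}).
\item For any given $\ell$, the polytopes can be chosen so that the lower bound holds for lifts over all products of closed convex cones of height at most $\ell$. The height of a cone is the length of its longest chain of faces, and the size of a lift is the sum of the heights. Hence second-order cone lifts, and semidefinite lifts with blocks of bounded order, have the same classification.
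\item For all large powers of two $q$ there is a polytope $P$ with $\xc(P)=q^{O(1)}$ and $\xc(P^q)\leq(1+4/q)\xc(P)$ (Corollary \ref{mass}). This is a polyhedral counterpart of Uhlig's mass production of Boolean functions \cite{Uhl}.
\item For arbitrary non-empty polyhedra $C_i$, the function $\xc(C^m)$ is the sum of the additive term $\sum_i m_i\xc(0^+C_i)$ and a monotone subadditive term. The latter can be prescribed as above, whatever the recession cones are (Theorem \ref{unbounded}).
\end{itemize}
Our polytopes come from a random construction, and the exponent in $q^{O(1)}$ is very large. The lower bound does not cover semidefinite lifts with a single block of unrestricted order.

Several ingredients are borrowed. In the lifts of Shitov \cite{Shi} and of Kwan, Sauermann and Zhao \cite{KSZ}, distant parts of one polytope share auxiliary variables, and spare slack absorbs the interference. We use this idea between different factors. The condition which permits the sharing resembles the one defining cover-free families \cite{KS,EFF}, which were applied to lifts in \cite{FKPT}. Lower bounds based on short chains of faces go back to Fawzi \cite{Faw}, Averkov \cite{Ave} and Saunderson \cite{Sau}. The main new step is a rigidity statement (Lemmas \ref{count} and \ref{rigid}): if the permitted ways of sharing are chosen at random, then no lift can gain much by sharing in another way, or by using a permitted way only in part.

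The paper has three further sections. Section \ref{prelim} fixes notation and collects some elementary facts. In Section \ref{products}, we construct polytopes whose products have the cost prescribed by a finite price list. In Section \ref{polyhedra}, we deduce the classification for polytopes and extend it to unbounded polyhedra.

\section{Preliminary}\label{prelim}

Let $\NN=\{0,1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$. The all-ones vector is denoted by $\one$, and inequalities between vectors are meant coordinatewise. The {\itshape recession cone} of a non-empty polyhedron $C$ is denoted by $0^+C$. In the definition of $\xc(C)$, equations are not counted and the projection may be any affine map.

A function $g:\NN^k\to\RR_+$ is {\itshape monotone} if $g(m)\leq g(m')$ whenever $m\leq m'$, and {\itshape subadditive} if $g(m+m')\leq g(m)+g(m')$. It has {\itshape linear growth} if $g(m)\geq c|m|$ for some $c>0$ and all $m$.

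Let $K$ be a closed convex cone in a finite dimensional space. A {\itshape $K$-lift} of a polytope $P$ is a representation $P=\pi(K\cap L)$, where $L$ is an affine subspace and $\pi$ is an affine map. The {\itshape height} $\hgt(K)$ is the largest number of strict inclusions in a chain of non-empty faces of $K$. The half-line has height $1$, a second-order cone of any dimension at least two has height $2$, and the cone $\mathcal S^b_+$ of positive semidefinite matrices of order $b$ has height $b$. Faces of a product are products of faces, so the height is additive.

\begin{define}
For a polytope $P$ and an integer $\ell\geq1$, let $\xc_\ell(P)$ be the least value of $\sum_\kappa\hgt(K_\kappa)$ over all lifts of $P$ over finite products $\prod_\kappa K_\kappa$ of closed convex cones of height at most $\ell$.
\end{define}

\begin{lemma}\label{trivial}
Every polytope satisfies $\dim P\leq\xc_\ell(P)\leq\xc(P)$. If $P_1,\ldots,P_k$ have positive dimension, then $\xc(P^m)$ and $\xc_\ell(P^m)$ are monotone subadditive functions of $m$, vanish at $m=0$, and are at least $|m|$.
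\end{lemma}

\begin{proof}
A linear lift of a polytope with $r$ inequalities gives an $\RR^r_+$-lift. In any $K$-lift, a chain of faces of $P$ pulls back to a chain of faces of $K\cap L$. Each of these is the intersection of $L$ with the smallest face of $K$ containing it, so $\dim P\leq\hgt(K)$. Monotonicity follows by projecting, and subadditivity by taking products of lifts.
\end{proof}

The next statement is conic duality, in the form that underlies the factorization theorems of \cite{GPT,WZ}.

\begin{theorem}\cite[Section 2.4]{BN}\label{duality}
Suppose that the affine subspace $L$ meets the relative interior of the closed convex cone $K$. If an affine function $\psi$ has minimum $0$ on $K\cap L$, then it agrees on $K\cap L$ with a linear function which is nonnegative on $K$.
\end{theorem}

\begin{theorem}\cite[Appendix A]{AS}\label{chernoff}
Let $X$ be a sum of $h$ independent $0/1$ variables, with $\mathbb EX=\mu$. For $a>0$,
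\begin{gather*}
\Pr(X\geq a)\leq(3\mu/a)^a,\qquad \Pr(X\leq\mu/2)\leq\exp(-\mu/8),\\
\Pr(X\geq\mu+a)\leq\exp(-2a^2/h).
\end{gather*}
\end{theorem}

A {\itshape closure operator} on a finite set is a map $\cl$ on its subsets which preserves inclusion and satisfies $A\subseteq\cl(A)=\cl(\cl(A))$. Its values are the {\itshape closed sets}. Its {\itshape height} is the largest number of strict inclusions in a chain of closed sets. By adding one set or one element at a time, we obtain the following lemma.

\begin{lemma}\label{closure}
Let $\cl$ have height at most $\ell$. If none of the sets $A_1,\ldots,A_r$ lies in the closure of the union of the others, then $r\leq\ell$. Every set has a subset with at most $\ell$ elements and the same closure.
\end{lemma}

Finally, we need a cone of small dimension which has no small lift. We take it from the tensor power construction of fooling sets in \cite{DHS}.

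\begin{lemma}\label{gadget}
Let $M$ be a power of $4$. There are $d\leq M^{4/5}$, a cone $\mathcal G\subseteq\RR^d$ generated by vectors $c_1,\ldots,c_M$, and linear functions $\varphi_1,\ldots,\varphi_M$ which are nonnegative on $\mathcal G$, such that:
\begin{enumerate}
\item $\RR^d_+\subseteq\mathcal G$, and $\|c_\tau\|_\infty\leq1$ and $\varphi_\tau(c_\tau)>0$ for all $\tau$;
\item every $S\subseteq[M]$ contains elements $\tau_1,\ldots,\tau_r$ with $r\geq\sqrt{|S|}$ and $\varphi_{\tau_a}(c_{\tau_b})=0$ for all $a<b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G_0$ be the $4\times4$ matrix whose $(a,b)$-entry is $1$ if $b-a\in\{0,1\}$ modulo $4$, and $0$ otherwise. It has rank $3$. If $M=4^j$, its Kronecker power $G=G_0^{\otimes j}$ has rank $d=3^j\leq M^{4/5}$. Let $c_\tau$ be the columns of $G$ and $\varphi_\tau$ the coordinate functions of $\RR^M$. Identify the column space with $\RR^d$ by means of a basis of columns, and then shrink the $c_\tau$. This gives (1).

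We prove (2) by induction on $j$. Split $S$ into four parts according to the first index, and let $s_1\geq s_2$ be the sizes of the two largest. For $a\neq b$, one of the entries $(a,b)$ and $(b,a)$ of $G_0$ is zero. Hence the sequences found in these two parts can be concatenated in one of the two orders. Finally, $\sqrt{s_1}+\sqrt{s_2}\geq\sqrt{s_1+3s_2}\geq\sqrt{|S|}$.
\end{proof}

\section{Cone lifts of products with a given price list}\label{products}

\begin{define}
A {\itshape price list} consists of finitely many nonzero vectors $b^j\in\NN^k$ with $\sum_jb^j\geq\one$, called {\itshape packages}, and positive integers $p_j$, called {\itshape prices}. Its {\itshape cost function} is
\[\gamma(m)=\min\Big\{\sum_j\nu_jp_j\ \Big|\ \nu_j\in\NN,\ \sum_j\nu_jb^j\geq m\Big\}.\]
The price list is {\itshape $q$-bounded} if $\sum_j|b^j|\leq q$ and all prices are at most $q$.
\end{define}

For a $q$-bounded price list we have $k\leq q$ and
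\begin{equation}\label{gammabounds}
|m|/q\leq\gamma(m)\leq q|m|.
\end{equation}

\begin{example}\label{three}
Let the packages be $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$, each of price $1$. Then $\gamma(1,0,0)=\gamma(1,1,0)=1$, $\gamma(1,1,1)=2$ and $\gamma(2,2,2)=3$.
\end{example}

This section proves the following theorem.

\begin{theorem}\label{pricelist}
There is an absolute constant $q_0$ with the following property. Let $q\geq q_0$ be a power of two and let $N=q^{120051}$. For every $q$-bounded price list there are polytopes $P_1,\ldots,P_k$ of positive dimension such that, for all $m\in\NN^k$,
\[(1-2/q)N\gamma(m)\leq\xc_q(P^m)\leq\xc(P^m)\leq(1+1/q)N\gamma(m).\]
\end{theorem}

We assume throughout that $q$ is large. Without trying to optimize, we set
\begin{gather*}
M=q^{60},\qquad t=M^{102},\qquad h=q^3t,\qquad H=qMh\leq M^{104},\\
J=M^2t,\qquad n=M^{2000},\qquad N=q^{51}n.
\end{gather*}
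Let $\mathcal G\subseteq\RR^d$ be the cone of Lemma \ref{gadget} for this $M$, so that $d\leq q^{48}$.

\subsection{Construction of the polytopes}

We call the elements of $[k]$ {\itshape types}. Package $j$ has $|b^j|$ places, which we call its {\itshape roles}, and $b^j_i$ of them have type $i$. There are at most $q$ roles in all. Take disjoint sets $V_j$ with $|V_j|=p_jN$, and let $V$ be their union, so $|V|\leq q^2N$. For a role $\omega$ of package $j$ we write $V_\omega=V_j$. The elements of $V_j$ will index the auxiliary variables shared by the factors in package $j$.

An {\itshape edge of type $i$} is a set $e\subseteq V$ partitioned into {\itshape blocks} $e(\omega,\tau)\subseteq V_\omega$ of size $h$, one for each role $\omega$ of type $i$ and each $\tau\in[M]$. Thus $|e|\leq H$. We write $e(\omega)=\bigcup_\tau e(\omega,\tau)$. For a digraph $\Gamma$ on $V$, with loops allowed, $\Gamma(e)$ denotes the set of out-neighbors of the vertices of $e$.

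\begin{lemma}\label{random}
There are sets $E_i$ of edges of type $i$, with $n/2\leq|E_i|\leq n$, whose disjoint union $E$ has the following properties.
\begin{itemize}
\item[(H1)] The incidence graph between $E$ and $V$ has no cycle of length at most $8$. In particular, two edges share at most one vertex.
\item[(H2)] Each $E_i$ is partitioned into classes $R_{i,1},\ldots,R_{i,J}$, and every edge in $E$ meets at most $t$ other edges of each class.
\item[(H3)] Fix $i$, and for each role $\omega$ of type $i$ let $U_\omega\subseteq V_\omega$ satisfy $|U_\omega|\leq(1-\frac1{2q})|V_\omega|$. Then all but at most $n/8$ edges $e\in E_i$ satisfy $|e(\omega,\tau)\cap U_\omega|\leq(1-\frac1{4q})h$ for all $\omega$ and $\tau$.
\item[(H4)] Let $(\Gamma_\beta)$ be a family of digraphs on $V$. Suppose that the out-degrees of each vertex sum over $\beta$ to at most $M^{50}$, and that all in-degrees in each $\Gamma_\beta$ are at most $M^{50}$. Then all but at most $n/8$ edges $e\in E$ satisfy $|\Gamma_\beta(e)\cap f|\leq t/8$ for all $\beta$ and all $f\in E\setminus\{e\}$.
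\end{itemize}
\end{lemma}

\begin{proof}
For each type take $n$ edges, divided into $J$ classes of equal size. Fill each position of each block $e(\omega,\tau)$ with an independent uniform element of $V_\omega$, allowing repetitions for the moment.

The expected number of cycles through exactly $c$ edges is at most $(qn)^cH^{2c}N^{-c}\leq H^{2c}$. Here a repetition inside one edge counts as a cycle with $c=1$. Since $4H^8=o(n)$, with probability tending to one as $q\to\infty$ we can obtain (H1) by deleting at most $n/2$ edges. Deletions preserve the other three properties. It remains to show that they hold with probability tending to one.

For (H2), fix an edge. The other edges meet it independently, each with probability at most $H^2/N$. The expected number in one class is at most $nH^2/(JN)=t/q^{43}$. By Theorem \ref{chernoff}, (H2) fails with probability at most $q^2nJ2^{-t}$.

For (H3), fix $i$ and the sets $U_\omega$. By Theorem \ref{chernoff}, an edge violates the conclusion with probability at most $qM\exp(-h/(8q^2))\leq2^{-t}$. There are at most $q2^{q^2N}$ choices of $i$ and the sets. Hence (H3) fails with probability at most $q2^{q^2N+n-tn/8}$.

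For (H4), we may omit the empty digraphs, after which at most $M^{50}|V|\leq N^2$ remain. A family is then specified by listing at most $M^{50}$ pairs $(\beta,v')$ for each vertex. So, up to renaming the indices, there are at most $N^{4M^{50}|V|}\leq N^{M^{51}n}$ families. Fix one of them. Suppose that more than $n/8$ edges $e$ violate the conclusion, and choose a witness $f\neq e$ for each. A loopless digraph with out-degrees at most one is $3$-colorable. Hence there is a set $I$ of at least $n/24$ violating edges whose witnesses lie outside $I$.

Fix $I$ and condition on the edges outside $I$. If $|\Gamma_\beta(e)\cap f|>t/8$, then $e$ contains at least $u=t/(8M^{50})=M^{52}/8$ in-neighbors of $f$ in $\Gamma_\beta$. There are at most $M^{50}H$ such in-neighbors. For given $\beta$ and $f$, this event therefore has probability at most $(M^{50}H^2/N)^u\leq N^{-u/2}$. Summing over $\beta$ and $f\notin I$ gives at most $N^{3-u/2}\leq N^{-u/3}$. The edges in $I$ are independent, so (H4) fails with probability at most
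\[N^{M^{51}n}\,2^{qn}\,N^{-un/72}.\]
All three bounds tend to zero.
\end{proof}

We fix such edges. Next we describe the sets of edges which leave enough room for the other edges.

\begin{define}\label{light}
A {\itshape test} for type $i$ is a triple $\theta=(f,B,\omega)$, where $B=f(\omega',\tau)$ is a block of an edge $f\in E$ and $\omega$ is a role of type $i$. Its {\itshape capacity} $c(\theta)$ is $h-3qt$ if $\omega'=\omega$, and $t$ otherwise. The {\itshape load} of $\sigma\subseteq E_i$ on $\theta$ is
\[\Big|B\cap\bigcup_{e\in\sigma\setminus\{f\}}e(\omega)\Big|.\]
We call $\sigma$ {\itshape light} if its load on every test is at most the capacity.
\end{define}

There are more tests than shared variables, so we cannot afford one inequality per test. The following lemma checks them all by hashing.

\begin{lemma}\label{control}
For each type $i$ there are a polytope $\Pi_i$, described by at most $n$ inequalities, and linear functions $\lambda_e$, $e\in E_i$, which are nonnegative on $\Pi_i$, such that:
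\begin{enumerate}
\item for every $z\in\Pi_i$, the set $\{e\mid\lambda_e(z)=0\}$ is contained in the union of one class $R_{i,r}$ and one light set;
\item if $r\in[J]$ and $\sigma$ is light with $|\sigma|\leq M^{106}$, then there is $z\in\Pi_i$ with $\lambda_e(z)=0$ for all $e\in R_{i,r}\cup\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the vertices of every block from $1$ to $h$. For $\theta=(f,B,\omega)$, say that $e\in E_i$ {\itshape occupies} $(\theta,p)$ if $e\neq f$ and the $p$-th vertex of $B$ lies in $e(\omega)$. By (H1) and (H2), an edge occupies at most $qJt\leq M^{207}$ pairs.

Let $\FF$ be the field with $M^{730}$ elements. There are at most $q^3Mn\leq|\FF|^3$ tests, so we can assign to them distinct polynomials $\phi_\theta$ over $\FF$ of degree at most $2$. Let $\Pi^0$ have coordinates $\xi_a$ and $\zeta(a,b,c,p)$, where $a,b\in\FF$, $c\in\{t,h-3qt\}$ and $p\in[h]$. It is defined by
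\begin{gather*}
0\leq\zeta(a,b,c,p)\leq1,\qquad \xi_a\geq0,\qquad\sum_a\xi_a\leq|\FF|/2,\\
\sum_p\big(1-\zeta(a,b,c,p)\big)\leq c+\xi_a\quad\text{for all }a,b,c.
\end{gather*}
These are at most $7h|\FF|^2\leq M^{1563}$ inequalities. Let $\lambda^0_e$ be the sum of the coordinates $\zeta(a,\phi_\theta(a),c(\theta),p)$ over all $a\in\FF$ and all pairs $(\theta,p)$ occupied by $e$.

At any point of $\Pi^0$, some $a$ has $\xi_a\leq1/2$. The inequalities for this $a$ show that the set $\{e\mid\lambda^0_e=0\}$ has load at most $c(\theta)+1/2$ on each test $\theta$. Loads and capacities are integers, so this set is light.

Conversely, let $\sigma$ be light with $|\sigma|\leq M^{106}$. It has nonzero load on at most $M^{313}$ tests. The polynomials of these tests take pairwise distinct values at all but at most $M^{626}$ points $a$. Put $\xi_a=h$ at the exceptional points and $\xi_a=0$ elsewhere. Give the value $0$ to the coordinates $\zeta$ which occur in some $\lambda^0_e$ with $e\in\sigma$, and the value $1$ to the others. Since $hM^{626}\leq|\FF|/2$, this is a point of $\Pi^0$, and $\lambda^0_e$ vanishes there for all $e\in\sigma$.

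Finally, as in the disjunctive formulation of Balas \cite{Bal}, let
\[\Pi_i=\Big\{(\eta_r,z^r)_{r\in[J]}\ \Big|\ \eta_r\geq0,\ \sum_r\eta_r=1,\ z^r\in\eta_r\Pi^0\Big\},\qquad \lambda_e=\sum_{r:\,e\notin R_{i,r}}\lambda^0_e(z^r).\]
This needs at most $J(M^{1563}+1)\leq n$ inequalities. For (1), consider any $r$ with $\eta_r>0$ and the point $z^r/\eta_r$. For (2), take $\eta_r=1$.
\end{proof}

If the functions $\lambda_e$, $e\in\sigma$, have no common zero on $\Pi_i$, then their maximum has a positive minimum there. Hence there is $\delta>0$ such that, for all $i$ and $z\in\Pi_i$, the set $\{e\mid\lambda_e(z)<\delta\}$ is also contained in the union of a class and a light set. Choose $\Theta>0$ such that every point of the polytope $\mathcal G\cap[-2,2]^d$ is a combination of $c_1,\ldots,c_M$ with coefficients in $[0,\Theta]$. Put $\Lambda=(H\Theta+1)/\delta$ and define
\begin{equation}\label{polytope}
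P_i=\big\{(z,(y_e)_{e\in E_i})\ \big|\ z\in\Pi_i,\ y_e\in\mathcal G,\ \|y_e-\Lambda\lambda_e(z)\one\|_\infty\leq1\big\}.
\end{equation}
For every $z\in\Pi_i$, each $y_e$ can be chosen freely in $\Lambda\lambda_e(z)\one+[0,1]^d$. So $P_i$ is a polytope of positive dimension.

\subsection{$K$ is a nonnegative orthant}

By monotonicity and subadditivity, the upper bound in Theorem \ref{pricelist} follows from the next lemma.

\begin{lemma}
Every package satisfies $\xc(P^{b^j})\leq(1+1/q)p_jN$.
\end{lemma}

\begin{proof}
Index the factors of $P^{b^j}$ by the roles $\omega$ of the package, and write $(z^\omega,(y^\omega_e))$ for their coordinates. Introduce variables $a_v\geq0$ for $v\in V_j$. In (\ref{polytope}), replace each condition $y^\omega_e\in\mathcal G$ by the $d$ inequalities
\begin{equation}\label{shared}
y^\omega_e\geq\sum_{\tau\in[M]}\ \sum_{v\in e(\omega,\tau)}a_vc_\tau .
\end{equation}
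The number of inequalities is at most $p_jN+q(n+3nd)\leq(1+1/q)p_jN$. Since $\RR^d_+\subseteq\mathcal G$, every solution projects into $P^{b^j}$.

Conversely, take a point of $P^{b^j}$. Call a pair $(\omega,e)$ {\itshape active} if $\lambda_e(z^\omega)<\delta$. For each role, the active edges lie in the union of a class and a light set. Let $(\omega,e)$ be active and let $\tau\in[M]$. We count the vertices of $e(\omega,\tau)$ which lie in $f(\omega')$ for another active pair $(\omega',f)$. Pairs with $f=e$ contribute nothing, since the blocks of $e$ are disjoint. The light set of $\omega$ contributes at most $h-3qt$ vertices. Each other light set and each class contributes at most $t$. The total is at most $h-qt$. So we can choose a vertex $v(\omega,e,\tau)\in e(\omega,\tau)$ which lies in $f(\omega')$ for no other active pair.

For an active pair, put
\[\bar y^\omega_e=y^\omega_e-\max\{\Lambda\lambda_e(z^\omega)-1,\,0\}\one.\]
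This vector lies in $[-2,2]^d$. It is equal to $y^\omega_e$ or is nonnegative, so it lies in $\mathcal G$. Write it as a combination of the $c_\tau$ with coefficients in $[0,\Theta]$, and let $a_{v(\omega,e,\tau)}$ be the coefficient of $c_\tau$. Set the remaining $a_v$ to zero.

For an active pair, the right side of (\ref{shared}) is now $\bar y^\omega_e\leq y^\omega_e$. For any other pair, it is at most $H\Theta\one=(\Lambda\delta-1)\one\leq y^\omega_e$. Hence (\ref{shared}) holds.
\end{proof}

\subsection{$K$ is a product of cones of height at most $q$}

Fix $m\neq0$ and a lift $P^m=\pi(K\cap L)$, where $K=\prod_\kappa K_\kappa$ and $\ell_\kappa=\hgt(K_\kappa)\leq q$. We may replace $K$ by its smallest face containing $K\cap L$, since this does not increase the heights. Then $L$ meets the relative interior of $K$. Let $\rho=\sum_\kappa\ell_\kappa$. We have to show $\rho\geq(1-2/q)N\gamma(m)$, so by (\ref{gammabounds}) we may assume
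\begin{equation}\label{rho}
\rho\leq q|m|N=q^{52}|m|n.
\end{equation}

We use $\alpha$ and $\beta$ for the $|m|$ factors of $P^m$, and $i(\alpha)$ for the type of $\alpha$. A {\itshape site} is a pair $(\alpha,v)$ with $v\in V$. A {\itshape target} is a pair $(\alpha,f)$ with $f\in E$, regarded as the set of sites $\{\alpha\}\times f$. It is a {\itshape member} if $f\in E_{i(\alpha)}$. Let $\mathcal E$ be the set of members. A point of $P^m$ has a coordinate vector $y_x\in\mathcal G$ for each $x\in\mathcal E$. The sets
\[\mathcal R_r=\{(\alpha,f)\mid f\in R_{i(\alpha),r}\},\qquad r\in[J],\]
partition $\mathcal E$. Property (H1) has two consequences.
\begin{itemize}
\item[(G1)] Two distinct targets share at most one site.
\item[(G2)] If targets $x',x''\neq x$ meet a target $x$ in different sites, then they are disjoint, and $x$ is the only target which meets both.
\end{itemize}

\subsubsection{Closure operators}

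For $x\in\mathcal E$ and $\tau\in[M]$, the function $\varphi_\tau(y_x)$ has minimum $0$ on $P^m$, by Lemma \ref{control}(2). Theorem \ref{duality} gives linear functions $u_\kappa^{x,\tau}$, nonnegative on $K_\kappa$, such that
\begin{equation}\label{factorization}
\varphi_\tau\big(y_x(\pi(w))\big)=\sum_\kappa u^{x,\tau}_\kappa(w_\kappa)\qquad\text{for all }w\in K\cap L.
\end{equation}
For $A\subseteq\mathcal E$, let $K_\kappa(A)$ be the face of $K_\kappa$ on which all $u_\kappa^{x,\tau}$ with $x\in A$ and $\tau\in[M]$ vanish. Put
\[\cl_\kappa(A)=\{x\in\mathcal E\mid K_\kappa(A)\subseteq K_\kappa(\{x\})\}.\]
This is a closure operator. Distinct closed sets have distinct faces, so its height is at most $\ell_\kappa$.

\begin{lemma}\label{survive}
Let $x\in\mathcal R_r$. Let $\sigma\subseteq\mathcal E$ have at most $M^{106}$ elements, and suppose that $\{f\mid(\beta,f)\in\sigma\}$ is light for every factor $\beta$. Then at least $q^{58}$ indices $\kappa$ satisfy $x\notin\cl_\kappa\big((\mathcal R_r\cup\sigma)\setminus\{x\}\big)$.
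\end{lemma}

\begin{proof}
Let $A=(\mathcal R_r\cup\sigma)\setminus\{x\}$. By Lemma \ref{control}(2) and (\ref{polytope}), for each $\tau$ there is a point of $P^m$ with $y_x=c_\tau$ and $y_{x'}=0$ for all $x'\in A$. Let $w^\tau\in K\cap L$ be a preimage. All terms in (\ref{factorization}) are nonnegative, so $w^\tau_\kappa\in K_\kappa(A)$ for all $\kappa$. Since $\varphi_\tau(c_\tau)>0$, we can assign $\tau$ to an index $\kappa$ with $u_\kappa^{x,\tau}(w^\tau_\kappa)>0$. For this index, $x\notin\cl_\kappa(A)$.

Let $S$ be the set of all $\tau$ assigned to one $\kappa$, and let $\tau_1,\tau_2,\ldots$ be the sequence in $S$ given by Lemma \ref{gadget}(2). By (\ref{factorization}), the point $w^{\tau_b}_\kappa$ is a zero of $u_\kappa^{x,\tau_a}$ for $a<b$, but not for $a=b$. Intersecting $K_\kappa$ successively with the kernels of these functions therefore gives a strictly decreasing chain of faces. Hence $|S|\leq\ell_\kappa^2\leq q^2$, and at least $M/q^2=q^{58}$ indices are used.
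\end{proof}

The next lemma describes the closure operators in terms of the hypergraph. A {\itshape matching} is a set of pairwise disjoint members. Let $\omega$ be a role of type $i(\alpha)$ and $v\in V_\omega$. The {\itshape star} $s=(\alpha,v,\omega)$ consists of the members $(\alpha,f)$ with $v\in f(\omega)$. It is {\itshape centered} at the site $(\alpha,v)$. Stars are distinguished by their labels, and at most $q$ of them are centered at one site.

\begin{lemma}\label{structure}
For every $\kappa$ the following statements are true.
\begin{enumerate}
\item There is a set $T_\kappa$ of at most $\ell_\kappa M^{24}$ sites with this property. Let $A_\kappa$ be the set of members disjoint from $T_\kappa$. For every $\cl_\kappa$-closed set $F$ which does not contain $A_\kappa$, the set $A_\kappa\setminus F$ contains a matching $\mathcal M(\kappa,F)$ of size $M^{12}$.
\item Every star $s$ has a subset $A_{\kappa,s}$, omitting at most $\ell_\kappa M^4$ of its members, such that $|A_{\kappa,s}\setminus F|>M^4$ for every $\cl_\kappa$-closed set $F$ which does not contain $A_{\kappa,s}$.
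\end{enumerate}
\end{lemma}

\begin{proof}
We first show that if $A\subseteq\mathcal E$ has no matching of size $M^{12}$, then some set of at most $M^{24}$ sites meets every member of $A$. Take a maximal matching in $A$ and a member $x$ of it. By (G2), fewer than $M^{12}$ sites of $x$ lie in other members of $A$. Take these sites, or one site of $x$ if there are none, for each $x$ in the matching. By maximality, they meet every member of $A$.

For (1), start with $T_\kappa=\emptyset$. If the property fails for $F$, add to $T_\kappa$ at most $M^{24}$ sites meeting all members of $A_\kappa\setminus F$. The new $A_\kappa$ is contained in the old one and in $F$, so its closure is strictly smaller. This can happen at most $\ell_\kappa$ times. For (2), start with the whole star, and replace $A_{\kappa,s}$ by $A_{\kappa,s}\cap F$ whenever the property fails for $F$. Again there are at most $\ell_\kappa$ steps.
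\end{proof}

We fix these sets and matchings.

\subsubsection{Essential stars}

A site is {\itshape crowded} if it lies in $T_\kappa$ for more than $M^{25}$ indices $\kappa$. A {\itshape $\kappa$-star} is a star centered at a site of $T_\kappa$ which is not crowded. The {\itshape helpers} of a $\kappa$-star $s=(\alpha,v,\omega)$ are the other $\kappa$-stars $(\beta,v',\omega')$ for which $v'\neq v$ or $\omega'=\omega$. We call $s$ {\itshape essential for $\kappa$} if
\[A_{\kappa,s}\not\subseteq\cl_\kappa\Big(\bigcup_{s'\text{ a helper of }s}A_{\kappa,s'}\Big).\]
Stars with the same vertex and different roles do not help each other. This corresponds to the sharing in (\ref{shared}).

Let $U(\alpha,\omega)$ be the set of $v\in V_\omega$ such that $(\alpha,v,\omega)$ is essential for some $\kappa$. A factor $\alpha$ is {\itshape deficient} if $|U(\alpha,\omega)|<(1-1/q)|V_\omega|$ for every role $\omega$ of its type.

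\begin{lemma}\label{count}
If at most $|m|/q^3$ factors are deficient, then $\rho\geq(1-2/q)N\gamma(m)$.
\end{lemma}

\begin{proof}
Assign each factor $\alpha$ which is not deficient to a role $\omega$ of its type with $|U(\alpha,\omega)|\geq(1-1/q)|V_\omega|$. In package $j$, let $\omega_j$ be a role which receives the largest number $\nu_j$ of factors. Then $\sum_j\nu_jb^j_i$ is at least the number of assigned factors of type $i$. Each deficient factor can be covered by one more package. By (\ref{gammabounds}),
\[\gamma(m)\leq\sum_j\nu_jp_j+|m|/q^2\leq\sum_j\nu_jp_j+\gamma(m)/q.\]

Consider the stars which are essential for a given $\kappa$ and whose role is one of the $\omega_j$. If two of them have the same vertex, then their roles belong to the same package and are therefore equal. So any two of them are helpers of each other. By Lemma \ref{closure}, there are at most $\ell_\kappa$ of them. Summing over $\kappa$, we get
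\[\rho\geq\sum_j\nu_j(1-1/q)|V_j|=(1-1/q)N\sum_j\nu_jp_j\geq(1-1/q)^2N\gamma(m).\qedhere\]
\end{proof}

Together with Lemma \ref{count}, the next lemma completes the proof of Theorem \ref{pricelist}.

\begin{lemma}\label{rigid}
At most $|m|/q^3$ factors are deficient.
\end{lemma}

\begin{proof}
Suppose not. We shall find $x$ and $\sigma$ which contradict Lemma \ref{survive}.

\smallskip
{\itshape Step 1: the choice of $x$.} A member $(\alpha,e)$ is {\itshape irregular for $\kappa$} in either of two cases:
\begin{itemize}
\item it belongs to a star $s$ centered in $T_\kappa$, but not to $A_{\kappa,s}$;
\item there are sites $(\alpha,v),(\beta,v')\in T_\kappa$ with $v\neq v'$ and $v,v'\in e$.
\end{itemize}
In the second case the two sites determine the member, by (H1). So at most $q|T_\kappa|\ell_\kappa M^4+|T_\kappa|^2\leq2q\ell_\kappa M^{48}$ members are irregular for $\kappa$. For $x\in\mathcal R_r$, define
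\begin{align*}
I(x)&=\{\kappa\mid x\notin\cl_\kappa(\mathcal R_r\setminus\{x\})\},\\
O(x)&=\{\kappa\mid x\text{ is irregular for }\kappa\},\\
Z(x)&=\{\kappa\mid x\notin\cl_\kappa(\mathcal E\setminus\{x\})\}.
\end{align*}
By Lemma \ref{closure} and the count above, the sums of $|I(x)|$, $|O(x)|$ and $|Z(x)|$ over $x\in\mathcal E$ are at most $J\rho$, $2qM^{48}\rho$ and $\rho$, respectively. By (\ref{rho}), all but at most $3|m|n/q^4$ members satisfy
\begin{equation}\label{typical}
|I(x)|\leq q^{56}J,\qquad|O(x)|\leq2q^{57}M^{48},\qquad|Z(x)|\leq q^{56}.
\end{equation}

There are at most $\rho M^{24}/M^{25}\leq q|m|N/M$ crowded sites. Thus at most $2q^2|m|/M$ factors have more than $N/(2q)$ crowded sites. At least $|m|/(2q^3)$ deficient factors remain. Let $\alpha$ be one of them. The sets
\[U_\omega=U(\alpha,\omega)\cup\{v\in V_\omega\mid(\alpha,v)\text{ is crowded}\}\]
satisfy the hypothesis of (H3). For each factor $\beta$, let $\Gamma_\beta$ have an arc from $v$ to $v'$ whenever $(\alpha,v)$ and $(\beta,v')$ lie in a common set $T_\kappa$ and neither is crowded. The degrees considered in (H4) are at most $M^{25}\cdot qM^{24}\leq M^{50}$. So at least $n/4$ edges $e\in E_{i(\alpha)}$ satisfy the conclusions of both (H3) and (H4).

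Since $|m|n/(8q^3)>3|m|n/q^4$, we can choose such $\alpha$ and $e$ so that $x=(\alpha,e)$ also satisfies (\ref{typical}). Let $x\in\mathcal R_r$. By (H4),
\begin{equation}\label{partners}
|\Gamma_\beta(e)\cap f|\leq t/8\qquad\text{for all }\beta\text{ and all }f\in E\setminus\{e\}.
\end{equation}
By (H3), there is a set $S\subseteq e$ such that, for every block,
\begin{equation}\label{setS}
e(\omega,\tau)\cap U_\omega\subseteq S,\qquad|e(\omega,\tau)\cap S|=\Big(1-\frac1{4q}\Big)h.
\end{equation}

\smallskip
{\itshape Step 2: picking members whose closure contains $x$.} We treat the indices $\kappa\in I(x)\setminus O(x)$ one after another. For each of them we pick members different from $x$, one at a time. Let $F$ denote the $\cl_\kappa$-closure of the members picked so far for this $\kappa$. A pick may come with one distinguished site of the member, called its {\itshape anchor}. The exact choices are made in Step 3.

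If $x\in A_\kappa$, we pick a member of $\mathcal M(\kappa,F)$ as long as $F$ does not contain $A_\kappa$.

Otherwise $x$ contains a site $(\alpha,v)\in T_\kappa$. Let $v\in e(\omega)$ and $s=(\alpha,v,\omega)$. Since $x$ is not irregular for $\kappa$, we have $x\in A_{\kappa,s}$. If $v\in S$, put $\mathcal S=\{s\}$. If $v\notin S$, then $v\notin U_\omega$, so $s$ is a $\kappa$-star which is not essential for $\kappa$. In this case let $\mathcal S$ be the set of its helpers. In both cases $x$ lies in the closure of $\bigcup_{s'\in\mathcal S}A_{\kappa,s'}$. As long as $A_{\kappa,s'}\not\subseteq F$ for some $s'\in\mathcal S$, we pick a member of $A_{\kappa,s'}\setminus F$ and take the center of $s'$ as its anchor. The star $s'$ has one of the following forms:
\begin{itemize}
\item[(a)] $(\alpha,v,\omega)$ with $v\in e(\omega)\cap S$;
\item[(b)] $(\beta,v,\omega)$ with $\beta\neq\alpha$ and $v\in e(\omega)\setminus S$;
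\item[(c)] $(\beta,v',\omega')$ with $v'\in\Gamma_\beta(e)\setminus e$.
\end{itemize}
In (c), we have $v'\notin e$ because $v'\neq v$ and $x$ is not irregular for $\kappa$.

Each pick enlarges $F$. So the procedure for $\kappa$ stops after at most $q$ picks, and then $x\in F$. The total number of picks is at most $q^{57}J<M^3t$.

\smallskip
{\itshape Step 3: spreading the picks.} Whatever choices are made, at most $M^{12q}$ different matchings can occur for one $\kappa$. Call such a matching {\itshape concentrated} if some target meets more than $M^7$ of its members, and fix one such target for it. This target is not in the matching, and it meets these members in distinct sites. There is a set $W\subseteq V$ such that
\begin{itemize}
\item $|W\cap f|\leq t/8$ for all $f\in E$;
\item for each concentrated matching which can occur, more than $M^4$ of these sites have their vertex in $W$.
\end{itemize}
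Indeed, include each vertex independently with probability $M^{-2}$. By Theorem \ref{chernoff}, the probability of failure is at most $qn2^{-t/8}+|I(x)|M^{12q}\exp(-M^5/8)<1$.

We say that a pick {\itshape spends} a site of a target if the picked member is different from the target and contains the site, and the site is not the anchor of the pick. By (G1), a pick spends at most one site of each target. A target is {\itshape saturated} once $t/8$ of its sites have been spent.

At any time, fewer than $M^4$ targets are saturated. To see this, choose for each saturated target one picked member for each of $t/8$ spent sites. By (G2), these members are distinct, and the sets chosen for two targets have at most one member in common. So $M^4$ saturated targets would require at least $M^4t/8-M^8>M^3t$ picks.

Call $x$ and the saturated targets {\itshape forbidden}. There are at most $M^4$ of them. We claim that we can always pick a member which is not forbidden and which shares no site other than its anchor with a forbidden target. There are three cases.
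\begin{itemize}
\item We pick from a star. By Lemma \ref{structure}(2) there are more than $M^4$ candidates. A forbidden target containing the center excludes only itself, by (G1). Any other target meets at most one candidate, by (G1) and (G2).
\item We pick from a matching which is not concentrated. The forbidden targets meet at most $M^{11}$ of its $M^{12}$ members. We take one of the others, without an anchor.
\item We pick from a concentrated matching. The candidates are the members which meet its fixed target at a site with vertex in $W$, and that site is the anchor. There are more than $M^4$ candidates. The fixed target excludes none of them, and every other target meets at most one, by (G2).
\end{itemize}
This proves the claim. With these choices, at most $t/8$ sites of any target are ever spent.

\smallskip
{\itshape Step 4: the contradiction.} For each $\kappa\in O(x)\setminus Z(x)$, Lemma \ref{closure} gives at most $q$ members different from $x$ whose $\cl_\kappa$-closure contains $x$. By (\ref{typical}), there are at most $M^{49}$ of these {\itshape extra} members in all. Let $\sigma$ consist of the picked members and the extra members. Then $|\sigma|\leq M^3t+M^{49}\leq M^{106}$, and
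\begin{equation}\label{spanned}
x\in\cl_\kappa\big((\mathcal R_r\cup\sigma)\setminus\{x\}\big)\qquad\text{for all }\kappa\notin Z(x).
\end{equation}

We check that $\sigma$ is light in each factor $\beta$. Let $(f,B,\omega)$ be a test for the type of $\beta$. Every vertex counted in its load corresponds to a site of the target $(\beta,f)$ which is spent, or lies in an extra member other than the target, or is the anchor of a pick. The spent sites, the extra members and the anchors with vertex in $W$ contribute at most $t/8+M^{49}+t/8\leq t/2$. It remains to consider the anchors of picks from stars of the forms (a), (b) and (c).

If $f\neq e$, the forms (a) and (b) contribute at most $|e\cap f|\leq1$, and the form (c) contributes at most $t/8$ by (\ref{partners}). The load is at most $t$, and every capacity is at least $t$.

Now let $f=e$ and $B=e(\omega',\tau)$. The form (c) contributes nothing. A member picked from a star of the form (a) or (b) contains the vertex of its anchor in the same role as $e$ does, and in no other role. So these anchors contribute nothing if $\omega'\neq\omega$, and then the load is at most $t$. If $\omega'=\omega$, their vertices lie in $B\cap S$ when $\beta=\alpha$, and in $B\setminus S$ when $\beta\neq\alpha$. By (\ref{setS}), the load is at most
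\[\Big(1-\frac1{4q}\Big)h+\frac t2=h-\frac{q^2t}4+\frac t2\leq h-3qt.\]

Thus Lemma \ref{survive} applies to $x$ and $\sigma$. With (\ref{spanned}), it gives $|Z(x)|\geq q^{58}$, which contradicts (\ref{typical}).
\end{proof}

\section{Cone lifts of products of polyhedra}\label{polyhedra}

\subsection{The factors are polytopes}

We now pass from price lists to arbitrary subadditive functions.

\begin{theorem}\label{main}
Let $g:\NN^k\to\RR_+$ satisfy $g(0)=0$. The following statements are equivalent.
\begin{enumerate}
\item The function $g$ is monotone and subadditive and has linear growth.
\item For every $\varepsilon\in(0,1)$ and every integer $\ell\geq1$, there are polytopes $P_1,\ldots,P_k$ of positive dimension and a real number $N>0$ such that
\[(1-\varepsilon)Ng(m)\leq\xc_\ell(P^m)\leq\xc(P^m)\leq(1+\varepsilon)Ng(m)\qquad\text{for all }m\in\NN^k.\]
\end{enumerate}
\end{theorem}

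\begin{proof}
Assume (2). By Lemma \ref{trivial}, $g$ is a pointwise limit of monotone subadditive functions, so it is monotone and subadditive. For one fixed $\varepsilon$, the same lemma gives $g(m)\geq|m|/((1+\varepsilon)N)$.

Assume (1). After scaling, $g$ is at most $1$ on the unit vectors, so $c|m|\leq g(m)\leq|m|$ for some $c>0$. Let $\eta>0$. Divide $\NN^k\setminus\{0\}$ into finitely many non-empty parts, on each of which the vector $(m/|m|,\,g(m)/|m|)$ varies by at most $\eta$ in the $1$-norm. Choose a representative of each part, and let $b_0$ be the largest $1$-norm of a representative. As packages we take the representatives, the unit vectors, and all nonzero $m$ with $|m|\leq b_0/\eta$. Give each package $b$ the real price $g(b)$, and let $\tilde\gamma$ be the resulting cost function. We claim that
\begin{equation}\label{approx}
g(m)\leq\tilde\gamma(m)\leq g(m)+3\eta|m|\leq(1+3\eta/c)g(m).
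\end{equation}
The first inequality holds because $g$ is monotone and subadditive. The second is clear if $|m|\leq b_0/\eta$. Otherwise, let $b$ be the representative of $m$ and put $\nu=\lfloor|m|/|b|\rfloor$. Then $\nu g(b)\leq g(m)+\eta|m|$ and $\|m-\nu b\|_1\leq\eta|m|+|b|\leq2\eta|m|$. Taking $\nu$ copies of $b$ and covering the rest by unit vectors proves (\ref{approx}).

Now replace each price by $\lceil Ag(b)\rceil$, where $A\geq1/(c\eta)$. The cost function $\gamma$ of this price list satisfies $A\tilde\gamma\leq\gamma\leq(1+\eta)A\tilde\gamma$. Apply Theorem \ref{pricelist} with a power of two $q\geq\max\{q_0,\ell\}$ for which the list is $q$-bounded, and note that $\xc_\ell\geq\xc_q$. If $\eta$ is small and $q$ is large, we obtain (2) with $N=Aq^{120051}$.
\end{proof}

\begin{remark}
Let $\mathcal K$ be any family of closed convex cones of height at most $\ell$ which contains $\RR_+$. The least total height of a lift over a product of cones from $\mathcal K$ lies between $\xc_\ell$ and $\xc$, and it is monotone and subadditive on products. So Theorem \ref{main} also classifies this measure of size. Examples are second-order cone lifts, where a cone of any dimension counts as two inequalities, and semidefinite lifts with diagonal blocks of order at most $\ell$, measured by the order of the whole matrix.
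\end{remark}

\paragraph{\bf Example \ref{three} (continued)}
There are three polytopes such that, up to an arbitrarily small relative error, each of them and each product of two different ones has extension complexity $N$. The product of all three has extension complexity $2N$, and its square has extension complexity $3N$.

\begin{example}
Let $G$ be a graph on $[k]$. Take the incidence vectors of its non-empty independent sets as packages, each of price $1$. We obtain polytopes for which $\xc(\prod_{i\in I}P_i)/N$ is arbitrarily close to the chromatic number of the subgraph induced by $I$, for all $I\subseteq[k]$.
\end{example}

\begin{corollary}\label{mass}
For every power of two $q\geq q_0$ there is a polytope $P$ such that, with $N=q^{120051}$,
\[(1-2/q)\lceil m/q\rceil N\leq\xc_q(P^m)\leq\xc(P^m)\leq(1+1/q)\lceil m/q\rceil N\qquad\text{for all }m\in\NN.\]
In particular, $\xc(P^q)\leq(1+4/q)\xc_q(P)\leq(1+4/q)\xc(P)$.
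\end{corollary}

\begin{proof}
Apply Theorem \ref{pricelist} with $k=1$ and the single package $b^1=q$ of price $1$. For $q\geq8$ we have $1+1/q\leq(1+4/q)(1-2/q)$.
\end{proof}

\subsection{The factors may be unbounded}

For linear lifts, the recession cone of one factor cannot share inequalities with the other factors. The following lemma extends \cite[Example 3.14]{WZ} and is close in spirit to the theorem on pyramids in \cite{TWZ}.

\begin{lemma}\label{recession}
Non-empty polyhedra $C$ and $D$ satisfy $\xc(C\times D)\geq\xc(C)+\xc(0^+D)$.
\end{lemma}

\begin{proof}
Let $Q$ be a polyhedron described by $r$ inequalities which projects onto $C\times D$. The linear part of the projection maps $0^+Q$ onto $0^+C\times0^+D$, as is seen by writing $Q$ as the sum of a polytope and $0^+Q$; compare \cite[Lemma 4.4]{WZ}. Let $Q_0$ be the cone of directions in $0^+Q$ whose image has first component zero. It projects onto $0^+D$. Let $S$ be the set of inequalities whose linear part does not vanish identically on $Q_0$. These linear parts describe $Q_0$ within its span, so $\xc(0^+D)\leq|S|$.

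Some $w\in Q_0$ satisfies all these homogeneous inequalities strictly. Let $Q'$ be obtained from $Q$ by dropping the inequalities in $S$. Adding a large multiple of $w$ moves any point of $Q'$ into $Q$ without changing the first component of its image. Hence $Q'$ projects onto $C$, and $\xc(C)\leq r-|S|$.
\end{proof}

\begin{theorem}\label{unbounded}
For non-empty polyhedra $C_1,\ldots,C_k$, the function
\[\Delta(m)=\xc(C^m)-\sum_{i=1}^km_i\xc(0^+C_i)\]
is nonnegative, monotone and subadditive. Conversely, let $D_1,\ldots,D_k$ be polyhedral cones, let $\varepsilon\in(0,1)$, and let $g$ be a monotone subadditive function of linear growth with $g(0)=0$. Then there are $N>0$ and polyhedra $C_i$, with $0^+C_i$ linearly isomorphic to $D_i$, such that
\[(1-\varepsilon)Ng(m)\leq\Delta(m)\leq(1+\varepsilon)Ng(m)\qquad\text{for all }m\in\NN^k.\]
\end{theorem}

\begin{proof}
The function $\Delta$ is the difference of a subadditive function and an additive one, so it is subadditive. It is monotone by Lemma \ref{recession}, and $\Delta(0)=0$.

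For the converse, take the polytopes of Theorem \ref{main} and put $C_i=P_i\times D_i$. Repeated use of Lemma \ref{recession} gives $\xc(C^m)\geq\xc(P^m)+\sum_im_i\xc(D_i)$, and subadditivity gives the opposite inequality. Therefore $\Delta(m)=\xc(P^m)$.
\end{proof}

\end{document}
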